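# Sample Complexity of Spectral Learning Rules for Linearized Neural Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that is linearized at initialization and trained by gradient descent is a kernel method. It needs order $d^k$ samples to learn a polynomial of degree $k$ in $d$ variables, even one that depends on a single direction. We determine how much of this barrier remains when training uses the matrix structure of the weights, as nuclear norm regularization, spectral mirror descent, Muon, Shampoo and K-FAC do. For polynomials of degree $k\ge3$ in boundedly many directions, the best sample complexity among such rules is $\Theta(d^{k-1})$ with two layers. At every larger fixed depth it is $d^{\lceil k/2\rceil}$, up to one logarithm. For two layers we also show that the Schatten-$p$ norm has the threshold $d^{k+1-2/p}$: the nuclear norm saves a factor $d$ over the tangent kernel, and the spectral norm loses one. For $1<p<\infty$ with $p\neq2$, we compute the exact learning curve of minimum norm interpolation at this threshold.

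## 1 Introduction

Lazy training is the regime in which a network stays close to its linearization at initialization (Jacot et al., 2018; Chizat et al., 2019). Its main known statistical limitation is the polynomial approximation barrier. From $n\ll d^k$ samples on the sphere, a kernel method learns nothing about the degree-$k$ component of the target (Ghorbani et al., 2021). Many separations between lazy training and feature learning rest on this fact.

A linearized network is a kernel method only when its parameters are treated as a Euclidean vector. Many current methods treat each layer as a matrix instead. Low-rank adaptation (LoRA) with weight decay penalizes the nuclear norm of the update (Hu et al., 2022; Jang et al., 2024). Muon changes the singular values of the gradient (Jordan et al., 2024). Shampoo and K-FAC precondition the gradient on both sides (Gupta et al., 2018; Martens and Grosse, 2015). Kernel lower bounds do not cover this family. Can such methods cross the barrier while all features stay frozen, and if so, by how much? To our knowledge this question has been open.

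We answer it with matching upper and lower bounds. With two layers, the barrier moves by exactly one degree. With three layers its exponent is halved, up to rounding, and further layers do not lower it. The lower bounds allow any loss, stopping time and tuning, and they do not require convexity. The upper bounds are attained by convex programs.

### 1.1 Contributions

- We prove lower bounds for *span rules*, a class that contains the methods above. Learning degree $k$ takes order $d^{k-1}$ samples with two layers, and order $d^{\lceil k/2\rceil}$ samples at any fixed depth (Theorem 1).
- For two layers and every $p\in[1,\infty]$, we locate the threshold of Schatten-$p$ regularization at $d^{k+1-2/p}$, with no logarithmic gap (Theorem 5). In particular, the nuclear norm is optimal among span rules.
- At this threshold, we identify the limit of the minimum norm interpolant of noisy single-index data (Theorem 6).
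- We show that a whitened nuclear norm on one hidden layer learns from $O(d^{\lceil k/2\rceil}\log d)$ samples (Theorem 7). For $k\geq4$ this separates three layers from two within the lazy regime.

### 1.2 Related works

**Kernel lower bounds.** The barrier is due to Ghorbani et al. (2021). Misiakiewicz (2022) and Xiao et al. (2022) computed kernel learning curves at $n\asymp d^k$, which is the case $p=2$ here. Our lower bounds combine the dimension argument for linear methods (see Hsu, 2021) with the representer theorem for spectral penalties and matrix updates (Abernethy et al., 2009; Argyriou et al., 2009; Warmuth et al., 2014). The sharp exponent for odd $k$ needs a finer count.

**Beyond linearization.** The exponent $k-1$ was obtained from the *second-order* Taylor term of a two-layer network by Bai and Lee (2020) and Nichani et al. (2022). Chen et al. (2020) reached $\lceil k/2\rceil$ by placing such a quadratic model on whitened random features. They also showed that a tangent kernel on random features gains nothing. We borrow two ideas from these works: whitening, and bounding complexity by the operator norm of a random matrix. Balanced factorizations also appear in tensor recovery (Mu et al., 2014). We show that the first-order term alone attains both exponents, and that no span rule improves them.

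**Non-Euclidean penalties on frozen features.** Celentano et al. (2021) study $\ell_p$ penalties on the output weights of random feature models. Kur et al. (2024) analyze minimum norm interpolation through uniform convexity, a tool that we also use. Barzilai and Shamir (2026) study benign overfitting for general norms. Jang et al. (2024) give landscape and generalization results for linearized LoRA, and Gronich and Vardi (2026) relate Muon to margin maximization in the spectral norm. These works do not determine sample exponents for spectral penalties.

## 2 Problem Setup

Let $\mu$ be the uniform distribution on $\mathbb S^{d-1}$. We observe $n$ independent samples
$$x_i\sim\mu,\qquad y_i=f^*(x_i)+\sigma\varepsilon_i,$$
where $\sigma\ge0$ is fixed and the $\varepsilon_i$ are standard Gaussian and independent of the inputs. The training error is $\mathcal L(f)=\frac1n\sum_i(f(x_i)-y_i)^2$.

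The gradient of a fully connected network with respect to one weight matrix has the form $\varphi(x)\psi(x)^\top$. Here $\psi(x)$ is the input of the layer and $\varphi(x)$ is the backpropagated signal. In the linearized network, an update $B$ of this matrix contributes
$$f_B(x)=\langle\varphi(x),B\psi(x)\rangle. \tag{1}$$
The predictor is the sum of these terms over the layers, with the output at initialization subtracted. A bias vector counts as a layer with $\psi\equiv1$. At infinite width, $\varphi$ and $\psi$ take values in Hilbert spaces and are specified by their kernels.

A learning rule, possibly randomized, is a **span rule** if in every layer its output satisfies
$$B\in\operatorname{span}\{\varphi(x_i)\psi(x_j)^\top:\ i,j\le n\}. \tag{2}$$
This space contains the gradient of any training loss. It is preserved by transformations of the nonzero singular values. It is also preserved by left or right multiplication with functions of the corresponding empirical second moments of gradients or features. Hence Muon, Shampoo, K-FAC and spectral mirror descent, started at $B=0$, are span rules.

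We write $\|B\|_p$ for the Schatten norm, that is, the $\ell_p$ norm of the singular values, and $q$ for the exponent conjugate to $p$. Projecting onto (2) preserves the fitted values and does not increase $\|B\|_p$. Schatten regularization is therefore a span rule, given by a convex program in at most $n^2$ variables. For $1<p<\infty$, if mirror descent with potential $\|B\|_p^p$ starts at zero and converges to an interpolant, its limit is the interpolant of least norm (Gunasekar et al., 2018).

We use $\|\cdot\|$ for the norm of $L^2(\mu)$, $\|\cdot\|_n$ for its empirical version on functions, and $|\cdot|$ for the length of a vector. The projection onto spherical harmonics of degree $j$ is $P_j$, and its rank is $N_j\sim d^j/j!$. Limits are taken as $d\to\infty$, and "with high probability" means with probability tending to one. Constants, including those in $\lesssim$ and $\asymp$, never depend on $d$ or $n$.

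## 3 Main Results

We state the lower bounds first, then the matching upper bounds, and then outline the proofs.

### 3.1 Lower bounds for span rules

**Theorem 1 (Approximation barrier for span rules).** *Fix $k\ge1$ and $f\in L^2(\mu)$. Let $f^*(x)=f(Ox)$, where $O$ is a uniformly random orthogonal matrix, independent of the features and inputs. Every span rule on $L$ linearized layers with bounded features returns a predictor $\hat f$ with*
$$\mathbb E\|\hat f-f^*\|^2\ \ge\ \Big(1-\frac{\Lambda}{N_k}\Big)\|P_kf\|^2,$$
*where one can take*

1. *$\Lambda=Ln^2$, for arbitrary features;*
2. *$\Lambda=n(d+3)$, for a two-layer network of any width with all weights and biases trained;*
3. *$\Lambda=(k+1)Ln\,d^{\lfloor k/2\rfloor}$, if the kernels of all $\varphi$ and $\psi$ are functions of $x\cdot x'$.*

The third case covers infinitely wide fully connected networks with Gaussian initialization. In the three cases, learning a constant fraction of $P_kf^*$ takes order $d^{k/2}$, $d^{k-1}$ and $d^{\lceil k/2\rceil}$ samples, respectively.

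**Remark 2 (Feature learning).** On Gaussian inputs, networks with moving features can learn single-index polynomials from $d\operatorname{polylog}d$ samples (Lee et al., 2024). Theorem 1 shows that for $k\ge3$ no span rule on a linearized network approaches this rate.

### 3.2 Schatten norms in a two-layer network

**Assumption 3.** The kernel of $\varphi$ is $\kappa(x\cdot x')$, where $\kappa(t)=\sum_{j\ge0}c_jt^j$. The coefficients $c_j$ are positive, do not depend on $d$, and sum to one.

After normalization, this holds for the backward features of every non-output layer of an infinitely wide ReLU network with Gaussian biases of positive variance. It also holds for the forward features of every layer after the first. Indeed, these kernels are products and compositions of non-polynomial power series with nonnegative coefficients (Daniely et al., 2016; Jacot et al., 2018), and the biases add a positive constant to their arguments.

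**Assumption 4.** The target $f^*$ is a polynomial of degree $k\ge3$ with $\|f^*\|\lesssim1$. Its top component is
$$f_k:=P_kf^*=P_k\big[g(\sqrt d\,U^\top x)\big].$$
Here $g$ is a fixed nonzero homogeneous polynomial of degree $k$ on $\mathbb R^r$, and $U\in\mathbb R^{d\times r}$ has orthonormal columns.

This includes every fixed polynomial of degree $k$ in $\sqrt d\,U^\top x$. The lower-degree part may depend on all directions. By Lemma 10, $\|f_k\|$ converges to some $a>0$.

In this subsection only the first layer is trained, so $\psi(x)=x$. Set
$$n_p=d^{\,k+1-2/p}.$$

**Theorem 5 (Sample threshold of the Schatten-$p$ norm).** *Let $p\in[1,\infty]$, and let Assumptions 3 and 4 hold.*

1. *Suppose $n/n_p\to0$. If $\|\hat B\|_p$ is at most the least norm of an interpolant, then $\|f_{\hat B}-f^*\|^2\ge a^2-o_P(1)$.*
2. *There are a constant $R_0$ and an update $B^*$ with $f_{B^*}=f^*$ and $\|B^*\|_p\le R_0d^{k/2}$. Fix $R\ge R_0$ and suppose $n/n_p\to\infty$. If $\|\hat B\|_p\le Rd^{k/2}$ and $\mathcal L(f_{\hat B})\le\mathcal L(f^*)$, then $\|f_{\hat B}-f^*\|\to0$ in probability.*

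Part 1 covers minimum norm interpolation and penalized least squares at any penalty level. Part 2 covers norm-constrained least squares, and minimum norm interpolation when $\sigma=0$. The thresholds of the nuclear, Frobenius and spectral norms are $d^{k-1}$, $d^k$ and $d^{k+1}$. The first matches Theorem 1 up to a constant.

At the threshold, the interpolant can be described exactly, for any noise level.

**Theorem 6 (Learning curve of minimum norm interpolation).** *Let Assumptions 3 and 4 hold with $r=1$. Let $1<p<\infty$ with $p\ne2$, and suppose $n/n_p\to\alpha\in(0,\infty)$. Put $\ell=\lfloor k+1-2/p\rfloor$ and $\gamma=\sum_{j\ge\ell}c_j$. Let $t^*$ be the unique minimizer over $[0,1]$ of*
$$J(t)=\Big(\frac{t^2a^2}{k!\,c_{k-1}}\Big)^{p/2}+\Big(\frac{\alpha\,[(1-t)^2a^2+\sigma^2]}{\gamma}\Big)^{p/2}. \tag{3}$$
*Then the interpolant $\hat B$ of least Schatten-$p$ norm satisfies*
$$\big\|f_{\hat B}-f^*+(1-t^*)f_k\big\|\to0\quad\text{in probability.}$$
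*In particular, $\|f_{\hat B}-f^*\|^2\to(1-t^*)^2a^2$ in probability.*

The first term of (3) is the cost of representing a fraction $t$ of $f_k$. The second is the cost of memorizing the rest of $f_k$ together with the noise. Noise changes $t^*$ but adds no variance term to the limit. For $\sigma=0$,
$$\frac{t^*}{1-t^*}=\Big(\frac{\alpha\,k!\,c_{k-1}}{\gamma}\Big)^{q/2},$$
so the curve approaches a step as $p\downarrow1$.

### 3.3 Whitened nuclear norm in a deep network

We now train one layer between two hidden representations. Let $\hat\Sigma_\varphi=\frac1n\sum_i\varphi(x_i)\varphi(x_i)^\top$, and define $\hat\Sigma_\psi$ likewise. For an integer $h\ge1$, set
$$\Omega(B)=\big\|(\hat\Sigma_\varphi+d^{-h}I)^{1/2}\,B\,(\hat\Sigma_\psi+d^{-h}I)^{1/2}\big\|_1 .$$
The two damped covariances are the factors used by K-FAC. They commute with the projections that define (2), so regularization by $\Omega$ is a span rule.

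**Theorem 7 (A hidden layer halves the exponent).** *Suppose both $\varphi$ and $\psi$ have kernels as in Assumption 3. Let $f^*=\sum_bg_b\tilde g_b$ be a finite sum of products of polynomials of degree at most $h$, with $\sum_b\|g_b\|\|\tilde g_b\|\lesssim1$. Suppose $n/(d^h\log d)\to\infty$.*

*There are a constant $R_0$ and an update $B^*$ such that $f_{B^*}=f^*$ and, with high probability, $\Omega(B^*)\le R_0$. Fix $R\ge R_0$. If $\Omega(\hat B)\le R$ and $\mathcal L(f_{\hat B})\le\mathcal L(f^*)$, then $\|f_{\hat B}-f^*\|\to0$ in probability.*

A fixed polynomial of degree $k$ in $\sqrt d\,U^\top x$ has this form with $h=\lceil k/2\rceil$, since each of its monomials splits into two factors. Theorems 1 and 7 therefore agree up to $\log d$ at every fixed depth of at least three. For $k\ge4$, three linearized layers need polynomially fewer samples than any span rule on two. For ReLU kernels, in contrast, depth leaves the approximation properties essentially unchanged (Bietti and Bach, 2021).

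**Remark 8 (The role of whitening).** Without whitening, a Schatten norm with $p\le2$ gains nothing in a hidden layer. By (7) below, $\langle v,\psi(x)\rangle\equiv1$ for some $v$ with $|v|\lesssim1$. Let $n\ll d^k$. With the vectors of Lemma 11, the rank-one update $\sum_iy_i\varphi_i^\dagger v^\top$ interpolates and has norm $O_P(\sqrt n)$. The least norm interpolant then has $\|\hat B\|_2=O_P(\sqrt n)$, and (6) gives $\|P_kf_{\hat B}\|\to0$ in probability.

### 3.4 Framework for the proofs

**Dimension counting.** A span rule selects its predictor from a linear space that does not depend on the labels. We bound the dimension of the degree-$k$ part of this space.

**Representation against memorization.** In the first layer, $f_k$ is represented by an update that is close to having rank $r$. Its size is of order $d^{k/2}$ in every Schatten norm. Memorizing $n$ labels takes $d$ singular values of size $\sqrt{n/d}$, at a cost of $d^{1/p}\sqrt{n/d}$. The two costs meet at $n=n_p$.

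**An approximate primal-dual pair.** For Theorem 6 we build an approximate interpolant from one spike and a flat bulk. We pair it with a dual matrix for which Hölder's inequality is nearly tight. Uniform convexity then forces the true minimizer to lie near this candidate.

## 4 Conclusion

The exponent $k$ in the polynomial approximation barrier depends on the Euclidean geometry of gradient descent. For learning rules that use the matrix structure of a linearized network, the optimal exponent is $k-1$ with two layers and $\lceil k/2\rceil$ with more. In the first layer, the Schatten norms realize every exponent from $k-1$ to $k+1$.

**Limitations and future work.** The upper bounds concern infinitely wide linearized networks with uniform inputs. They describe norm-regularized solutions. For the iterates of Muon, Shampoo and K-FAC we prove only the lower bound. Coordinatewise methods such as Adam, and layers with shared weights, fall outside (2). We leave open the logarithm in Theorem 7 and the exact curves at $p=1$ and $p=\infty$.

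# Appendix

- Appendix A: Preliminaries
- Appendix B: Proof of Theorem 1
- Appendix C: Proof of Theorem 5
- Appendix D: Proof of Theorem 6
- Appendix E: Proof of Theorem 7

## A Preliminaries

### A.1 Spherical harmonics

We use standard facts from Dai and Xu (2013). Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. Then $N_jQ_j(x\cdot x')$ is the kernel of $P_j$, $|Q_j|\le1$, and $N_j$ is nondecreasing in $j$. Moreover,
$$tQ_j(t)=\frac{j}{2j+d-2}Q_{j-1}(t)+\frac{j+d-2}{2j+d-2}Q_{j+1}(t). \tag{4}$$

Let $\chi$ be a feature map with kernel $\sum_jw_jQ_j(x\cdot x')$, where $w_j\ge0$ and $\sum_jw_j\le1$. Applying $P_j$ to $\chi$ retains the $j$th term of the kernel. The eigenvalue of the kernel in degree $j$ is $w_j/N_j$, so
$$|\mathbb E[f\chi]|^2=\sum_j\frac{w_j}{N_j}\|P_jf\|^2. \tag{5}$$
By duality,
$$\|P_{>K}\langle v,\chi\rangle\|\le|v|\,N_{K+1}^{-1/2}. \tag{6}$$
If $f=P_jf$ and $w_j>0$, then
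$$f=\langle v,\chi\rangle\quad\text{for}\quad v=\frac{N_j}{w_j}\mathbb E[f\chi],\qquad|v|^2=\frac{N_j}{w_j}\|f\|^2. \tag{7}$$

The tail $H=\sum_{j\ge K}w_jQ_j(x\cdot x')$ satisfies $|H|\le1$ and $\mathbb E_xH^2\le1/N_K$. Suppose that each moment of a random variable $z$ is bounded uniformly in $d$. Hölder's inequality then gives, for every $\eta>0$,
$$\mathbb E[|z|H^2]\le C_\eta\,d^{-K+\eta}. \tag{8}$$
If $z$ is independent of $H$, one can take $\eta=0$.

Under Assumption 3, write $\kappa=\sum_j\xi_jQ_j$ and $t\kappa(t)=\sum_jm_jQ_j(t)$. By (4), $t^j$ is a convex combination of $Q_0,\dots,Q_j$ whose weight on $Q_j$ tends to one. Dominated convergence and (4) give
$$\xi_j\to c_j,\qquad m_j\to c_{j-1}\ \ (j\ge1),\qquad m_0=\xi_1/d. \tag{9}$$

Finally, a harmonic $f$ of degree $j$ satisfies $\|f\|_{L^s}\le(s-1)^{j/2}\|f\|$ for $s\ge2$ (Beckner, 1992). On polynomials of bounded degree, the $L^s$ norms with $1\le s<\infty$ are therefore equivalent, uniformly in $d$.

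### A.2 From empirical to population norms

The next lemma is a version of the small-ball method (Mendelson, 2015).

**Lemma 9.** *Let $\mathcal F$ be a convex class of functions that contains $0$, with $\|P_{>K}f\|\le1/d$ for all $f\in\mathcal F$. Put*
$$\omega(\delta)=\mathbb E\sup_{f\in\mathcal F,\ \|f\|\le\delta}\Big|\frac1n\sum_i\varepsilon_if(x_i)\Big|.$$
*There are $c,C>0$, depending only on $K$, such that the following hold for $\delta\ge C/d$.*

1. *With probability at least $1-C\omega(\delta)/\delta$, every $f\in\mathcal F$ with $\|f\|\ge\delta$ has $\|f\|_n\ge c\|f\|$.*
2. *With probability at least $1-C\omega(\delta)(\delta+\sigma)/\delta^2$, every $f\in\mathcal F$ with $\mathcal L(f^*+f)\le\mathcal L(f^*)$ has $\|f\|<\delta$.*

*Proof.* By rescaling, part 1 reduces to $\|f\|=\delta$. Norm equivalence for $P_{\le K}f$ gives
$$\mathbb E|f|\ge c_K(\delta-1/d)-1/d\ge2c\delta.$$
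By symmetrization, contraction and comparison with Gaussian multipliers, the expected supremum of $|\frac1n\sum_i|f(x_i)|-\mathbb E|f||$ over these $f$ is $O(\omega(\delta))$. Markov's inequality makes this supremum at most $c\delta$ with the stated probability. Then $\|f\|_n\ge c\delta$.

The condition in part 2 reads $\|f\|_n^2\le\frac{2\sigma}n\sum_i\varepsilon_if(x_i)$. It is preserved when $f$ is scaled down to norm $\delta$. On the event of part 1, the rescaled function satisfies $c^2\delta^2\le\frac{2\sigma}n\sum_i\varepsilon_if(x_i)$. Markov's inequality bounds the probability that such a function exists by $C\sigma\omega(\delta)/\delta^2$. ∎

## B Proof of Theorem 1

Condition on the features and inputs. By (2), $\hat f$ lies in the span $\mathcal V$ of the functions
$$F_{ij}(x)=\langle\varphi(x_i),\varphi(x)\rangle\,\langle\psi(x_j),\psi(x)\rangle,$$
taken over all layers. The space $\mathcal V$ does not depend on $O$.

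The second moment operator of $P_kf^*$ commutes with the orthogonal group, which acts irreducibly on harmonics of degree $k$. It therefore equals $\|P_kf\|^2P_k/N_k$. Hence
$$\mathbb E\|\hat f-f^*\|^2\ge\mathbb E\operatorname{dist}(P_kf^*,P_k\mathcal V)^2=\Big(1-\frac{\dim P_k\mathcal V}{N_k}\Big)\|P_kf\|^2.$$

Each layer contributes at most $n^2$ dimensions, which proves case 1. In a two-layer network, the input weights contribute at most $nd$. The hidden biases, output weights and output bias contribute at most $n$ each. This proves case 2.

In case 3, $F_{ij}$ is invariant under the orthogonal maps that fix $x_i$ and $x_j$. So is the homogeneous harmonic polynomial that extends $P_kF_{ij}$. It is therefore a polynomial in $x_i\cdot x$, $x_j\cdot x$ and $|x|^2$. Terms containing $|x|^2$ have degree below $k$ on the sphere, so $P_k$ removes them. Thus
$$P_kF_{ij}\in\operatorname{span}\big\{P_k[(x_i\cdot x)^b(x_j\cdot x)^{k-b}]:\ 0\le b\le k\big\}.$$
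Fix $b\le k/2$. As $i$ and $j$ vary, the first factor stays in a space of dimension at most $d^b$, and the second factor is one of $n$ functions. These products span at most $nd^{\lfloor k/2\rfloor}$ dimensions. The case $b>k/2$ is symmetric. Summing over $b$ and over the layers proves case 3. ∎

## C Proof of Theorem 5

Put $A(x)=\varphi(x)x^\top$, so that $f_B(x)=\langle A(x),B\rangle$. The feature map $A$ has kernel $t\kappa(t)$, with eigenvalues $\lambda_j=m_j/N_j$. Let $X$ be the $n\times d$ matrix of inputs. All updates have rank at most $d$, so
$$\|B\|_s\le d^{(1/s-1/2)_+}\|B\|_2,\qquad\|B\|_s\le d^{1/s}\|B\|_\infty. \tag{10}$$

### C.1 Cost of representation

**Lemma 10.** *We have $\|f_k\|\to a>0$. The matrix $S=\mathbb E[f_kA]$ satisfies*
$$\|S\|_2=\sqrt{\lambda_k}\,\|f_k\|\asymp d^{-k/2},\qquad\|S(I-UU^\top)\|_2\lesssim d^{-(k+1)/2},\qquad\|S\|_1\lesssim d^{-k/2}.$$
*Moreover, $f_k=f_{S/\lambda_k}$, and $f^*-f_k=f_{B_0}$ for some $B_0$ with $\|B_0\|_2\lesssim d^{(k-1)/2}$.*

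*Proof.* By the harmonic projection formula, $f_k$ extends to the homogeneous harmonic polynomial
$$F(x)=\sum_{j\le k/2}\beta_j|x|^{2j}(\Delta^jg)(\sqrt d\,U^\top x),\qquad\beta_j=\frac{(-d/2)^j}{j!\prod_{i=1}^j(d+2k-2-2i)}.$$
Each $\beta_j$ converges, and $\beta_0=1$. The moments of $\sqrt d\,U^\top x$ converge to those of a standard Gaussian vector. So $\|f_k\|$ has a positive limit. The value of $\|S\|_2$ follows from (5) and (9).

Let $v$ be a unit vector with $U^\top v=0$. The function $(v\cdot x)f_k$ has components only in degrees $k+1$ and $k-1$, and the latter is $\partial_vF/(2k+d-2)$. On the sphere, $\partial_vF=(v\cdot x)G$, where
$$G=\sum_j2j\beta_j(\Delta^jg)(\sqrt d\,U^\top x),\qquad \|G\|\lesssim1.$$
Apply (5) to $Sv=\mathbb E[(v\cdot x)f_k\varphi]$ and sum over an orthonormal basis of such $v$. This gives
$$\|S(I-UU^\top)\|_2^2\le\frac{\|f_k\|^2}{N_{k+1}}+\frac{\|G\|^2}{d^2N_{k-1}}\lesssim d^{-k-1}.$$
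Hence $\|S\|_1\le\sqrt r\,\|S\|_2+\sqrt d\,\|S(I-UU^\top)\|_2\lesssim d^{-k/2}$.

The two representations follow from (7), since $\lambda_j\gtrsim d^{-(k-1)}$ for $j<k$ by (9). ∎

By (10), the update $B^*=B_0+S/\lambda_k$ represents $f^*$ and satisfies $\|B^*\|_p\le\|B^*\|_1\lesssim d^{k/2}$.

### C.2 Cost of memorization

**Lemma 11.** *Let $n\le d^{k+2}$. With high probability, there are vectors $\varphi_i^\dagger$ such that $\langle\varphi_i^\dagger,\varphi(x_j)\rangle=\mathbf 1\{i=j\}$ and $|\sum_ie_i\varphi_i^\dagger|\lesssim|e|$ for all $e\in\mathbb R^n$. On this event, $B_e=\sum_ie_i\varphi_i^\dagger x_i^\top$ satisfies*
$$f_{B_e}(x_i)=e_i,\qquad\|B_e\|_p\lesssim\|\operatorname{diag}(e)X\|_p.$$

*Proof.* With high probability, $|x_i\cdot x_j|\le d^{-1/4}$ for all $i\ne j$. For $b=4k+9$, the matrix $((x_i\cdot x_j)^b)_{ij}$ then has off-diagonal absolute row sums at most $d^{-1/4}$. Every entrywise power of $XX^\top$ is positive semidefinite. So the Gram matrix of the $\varphi(x_i)$ is at least $\frac12c_bI$.

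Take the dual basis in the span of the $\varphi(x_i)$. The operator with columns $\varphi_i^\dagger$ has bounded norm, and $B_e$ is its product with $\operatorname{diag}(e)X$. ∎

*Proof of part 1 of Theorem 5.* The labels have bounded moments. For $p\le2$, (10) gives
$$\|\operatorname{diag}(y)X\|_p^2\le d^{2/p-1}|y|^2=O_P(d^kn/n_p).$$
For $p>2$, Cauchy–Schwarz gives $\mathbb E[y^2(v\cdot x)^2]\lesssim1/d$ for unit $v$. Bounding the fluctuation by its Frobenius norm, we obtain
$$\mathbb E\Big\|\sum_iy_i^2x_ix_i^\top\Big\|_\infty\lesssim\frac nd+\sqrt n\lesssim\frac nd+d.$$
Therefore $\|\operatorname{diag}(y)X\|_p^2=O_P(d^kn/n_p+d^2)$.

In both cases, Lemma 11 gives $\|\hat B\|_p=o_P(d^{k/2})$. By Lemma 10,
$$|\mathbb E[f_{\hat B}f_k]|=|\langle\hat B,S\rangle|\le\|\hat B\|_p\|S\|_1=o_P(1).$$
The claim follows from $\|f_{\hat B}-f^*\|^2\ge\|f_k\|^2-2\mathbb E[f_{\hat B}f_k]$. ∎

### C.3 The noise matrix has a flat spectrum

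For fixed $\ell\geq 2$, let $A_{>\ell}=P_{>\ell}A$. Its squared norm is the constant $\gamma_d=\sum_{j>\ell}m_j$, which tends to $\sum_{j\ge\ell}c_j>0$.

**Lemma 12.** *Let $n\ge d^2$, and let $(x_i,z_i)$ be independent copies of $(x,z)$, with $x\sim\mu$. Suppose each moment of $z$ is bounded and $\rho^2=\mathbb Ez^2\gtrsim1$. Put*
$$Z=\sum_i\big(z_iA_{>\ell}(x_i)-\mathbb E[zA_{>\ell}]\big),\qquad\tau=\rho\sqrt{n\gamma_d/d}.$$
*There is a random linear isometry $V$ from $\mathbb R^d$ into the feature space such that $\mathbb E\|Z-\tau V\|_2\le C_\eta d^\eta\tau$ for every $\eta>0$. If $z$ is independent of $x$, this holds with $\eta=0$.*

*Proof.* Let $\varphi'=P_{\ge\ell}\varphi$, with kernel $\bar\kappa=\sum_{j\ge\ell}\xi_jQ_j$, and let $A'(x)=\varphi'(x)x^\top$. Since $A-A'$ has degree at most $\ell$, we have $A'-A_{>\ell}=P_{\le\ell}A'$. By (4),
$$\|A'(x)-A_{>\ell}(x)\|_2^2=\bar\kappa(1)-\gamma_d\le(\ell+1)/d.$$
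Put $S'=\mathbb E[zA']$, $T_i=z_iA'(x_i)-S'$ and $Z'=\sum_iT_i$. Then $\mathbb E\|Z-Z'\|_2^2\lesssim n/d\asymp\tau^2$. We estimate $Z'^\top Z'$ in three parts.

*Mean.* We have $\mathbb E[T_1^\top T_1]=\bar\kappa(1)\,\mathbb E[z^2xx^\top]-S'^\top S'$. By Cauchy–Schwarz,
$$\|S'\|_2^2=\mathbb E[z_1z_2(x_1\cdot x_2)\bar\kappa(x_1\cdot x_2)]\le\rho^2N_\ell^{-1/2}\lesssim1/d.$$
For symmetric traceless $W$ with $\|W\|_2=1$, we have $\mathbb E(x^\top Wx)^2\le2/d^2$. Duality gives $\|\mathbb E[z^2(xx^\top-I/d)]\|_2\lesssim1/d$. Thus
$$\|n\,\mathbb E[T_1^\top T_1]-\tau^2I\|_2\lesssim n/d.$$

*Diagonal terms.* By independence,
$$\mathbb E\Big\|\sum_i\big(T_i^\top T_i-\mathbb E[T_i^\top T_i]\big)\Big\|_2^2\le n\,\mathbb E\|T_1\|_2^4\lesssim n\le n^2/d^2.$$

*Off-diagonal terms.* Terms $T_i^\top T_j$ with different index sets $\{i,j\}$ are uncorrelated. Centering in each variable does not increase a second moment. By (8),
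$$\mathbb E\Big\|\sum_{i\ne j}T_i^\top T_j\Big\|_2^2\le2n^2\,\mathbb E[z_1^2z_2^2\,\bar\kappa(x_1\cdot x_2)^2]\lesssim n^2d^{-2+2\eta}.$$

Together these give $\mathbb E\|Z'^\top Z'-\tau^2I\|_2\lesssim d^\eta\tau^2$. Let $V$ be an isometry in the polar decomposition of $Z'$. Each singular value $s$ satisfies $|s-\tau|\le|s^2-\tau^2|/\tau$, which proves the lemma. ∎

**Proposition 13.** *Let $n\ge d^2$ and $R\lesssim1$. For large $d$, the class $\mathcal F_R=\{f_B:\|B\|_p\le Rd^{k/2}\}$ satisfies the hypothesis of Lemma 9 with $K=k+3$, and*
$$\omega(\delta)\lesssim\delta d/\sqrt n+R\sqrt{n_p/n}.$$

*Proof.* Here $\|B\|_2\le Rd^{(k+1)/2}$, so (6) gives $\|P_{>K}f_B\|\lesssim d^{-3/2}$.

Write $f_B=P_{\le2}f_B+\langle A_{>2},B\rangle$. The first term has norm at most $\delta$ and lies in a space of dimension $O(d^2)$. It contributes $O(\delta d/\sqrt n)$ to $\omega(\delta)$.

The second term contributes at most $Rd^{k/2}\,\mathbb E\|Z\|_q/n$, where $Z$ is the matrix of Lemma 12 with $\ell=2$ and $z_i=\varepsilon_i$. That lemma and (10) give $\mathbb E\|Z\|_q\lesssim d^{1/q}\sqrt{n/d}$. Finally, $d^{k/2+1/q-1/2}=\sqrt{n_p}$. ∎

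*Proof of part 2 of Theorem 5.* We constructed $B^*$ after Lemma 10, and $f_{\hat B}-f^*\in\mathcal F_{2R}$. Since $n_p\ge d^2$, Proposition 13 gives $\omega(\delta)\to0$ for each fixed $\delta>0$. Apply part 2 of Lemma 9. ∎

## D Proof of Theorem 6

In this section $c>0$ is a constant that may decrease from line to line, and bounds on random quantities hold with high probability. The number $k+1-2/p$ is not an integer, so
$$\ell\ge2,\qquad d^{\ell+c}\le n\le d^{\ell+1-c}.$$

### D.1 An approximate interpolant

Write $a_d=\|f_k\|$. For $t\in[0,1]$, put
$$\rho^2=(1-t)^2a_d^2+\sigma^2,\qquad\tau=\rho\sqrt{n\gamma_d/d},\qquad b_1=ta_d/\sqrt{\lambda_k},\qquad b_2=\tau/\gamma_d.$$
Since $\lambda_k\sim k!\,c_{k-1}d^{-k}$, the function $d^{-kp/2}(b_1^p+d\,b_2^p)$ converges uniformly to $J$. The function $J$ is strictly convex, with $J'(0)<0<J'(1)$, so $t^*\in(0,1)$.

From now on, $t$ is the minimizer of $b_1^p+d\,b_2^p$. Then $t\to t^*$, $\rho\asymp1$, and $b_1\asymp d^{1/p}b_2\asymp d^{k/2}$. Setting the derivative to zero gives
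$$\Big(\frac{b_1}{b_2}\Big)^{p-1}=\frac\nu\tau,\qquad\text{where }\nu=n(1-t)a_d\sqrt{\lambda_k}. \tag{11}$$

Let $z_i=(1-t)f_k(x_i)+\sigma\varepsilon_i$, and let $Z$ be the matrix of Lemma 12. Define
$$B_1=B_0+tS/\lambda_k+Z/\gamma_d,\qquad M=n(1-t)S+Z.$$
By Lemma 10, $f_{B_1}=f^*-(1-t)f_k+f_Z/\gamma_d$. Let $H=\sum_{j>\ell}m_jQ_j$ and $\zeta(x)=\mathbb E[z_1H(x_1\cdot x)]$. Then
$$f_Z(x)=\sum_j\big(z_jH(x_j\cdot x)-\zeta(x)\big).$$
This function has only degrees above $\ell$. By (6), $\mathbb E\|f_Z\|^2\lesssim n/N_{\ell+1}$, and so
$$\|f_{B_1}-f^*+(1-t)f_k\|\le d^{-c}. \tag{12}$$

Since $H(1)=\gamma_d$, the residuals $e_i=y_i-f_{B_1}(x_i)$ satisfy
$$\gamma_de_i=\zeta(x_i)-\sum_{j\ne i}\big(z_jH(x_j\cdot x_i)-\zeta(x_i)\big).$$
Here $|\zeta|\le\rho N_{\ell+1}^{-1/2}$. Given $x_i$, the summands are independent and centered. Let $s=\max(p,2)$. Rosenthal's inequality and (8), with $\eta$ small, give
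$$\mathbb E|e_i|^s\lesssim(nd^{-\ell-1+\eta})^{s/2}+nd^{-\ell-1+\eta}\le d^{-c}.$$
By Markov's inequality,
$$\Big(\frac1n\sum_i|e_i|^s\Big)^{1/s}\le d^{-c}. \tag{13}$$

Next we bound the cost of fitting these residuals. For $p<2$, (10) gives $\|\operatorname{diag}(e)X\|_p\le d^{1/p-1/2}|e|$. For $p>2$ and unit $v$, Jensen's inequality gives
$$\Big(\sum_ie_i^2(x_i\cdot v)^2\Big)^{p/2}\le\|X\|_\infty^{p-2}\sum_i|e_i|^p(x_i\cdot v)^2.$$
Summing over the right singular vectors of $\operatorname{diag}(e)X$ yields $\|\operatorname{diag}(e)X\|_p^p\le\|X\|_\infty^{p-2}\sum_i|e_i|^p$. Also $\|X\|_\infty^2\le2n/d$, because $\mathbb E\|X^\top X-\frac ndI\|_2^2\le n\ll n^2/d^2$.

In both cases, (13) and Lemma 11 give $\|B_e\|_p\le d^{k/2-c}$. The update $B_1+B_e$ interpolates the labels, so
$$\|\hat B\|_p\le\|B_1\|_p+d^{k/2-c}. \tag{14}$$

### D.2 Alignment with the dual matrix

Write $u=U$ and $w=Su/|Su|$. Lemma 10 gives
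$$\big\|S-a_d\sqrt{\lambda_k}\,wu^\top\big\|_2\lesssim d^{-1/2}\|S\|_2.$$
Let $V$ be the isometry of Lemma 12. Let $\Pi$ project onto a subspace of dimension $d-2$ that is orthogonal to $u$ and $V^\top w$. Define
$$\bar B=b_1wu^\top+b_2V\Pi,\qquad\bar M=\nu\,wu^\top+\tau V\Pi.$$
These matrices have the same singular vectors. By (11), the singular values of $\bar M$ are proportional to the $(p-1)$th powers of those of $\bar B$. Hence
$$\langle\bar M,\bar B\rangle=\|\bar M\|_q\|\bar B\|_p\ge(d-2)\tau b_2\gtrsim n,\qquad\|\bar B\|_p\asymp d^{k/2}. \tag{15}$$

We claim that
$$\|B_1-\bar B\|_p\le d^{-c}\|\bar B\|_p,\qquad\|M-\bar M\|_q\le d^{-c}\|\bar M\|_q. \tag{16}$$
For $s\in\{p,q\}$, the exponent $(1/s-1/2)_+$ in (10) is strictly below both $1/2$ and $1/s$. The first gap controls $B_0$ and the rank-one approximation of $S$. The second controls $Z-\tau V\Pi$, whose Frobenius norm is at most $d^\eta\tau$ for every fixed $\eta>0$. This proves (16).

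### D.3 Localization of the minimizer

Let $E=\hat B-B_1$, so that $f_E(x_i)=e_i$. By (13)–(16), $\|f_E\|_n\le d^{-c}$ and $\|E\|_p\lesssim d^{k/2}$. Apply Proposition 13 and part 1 of Lemma 9 with $\delta=d^\eta$. This gives $\|f_E\|\le d^\eta$ for every fixed $\eta>0$.

Since $\mathbb E[zA]=(1-t)S$, the definition of $M$ gives
$$\langle M,E\rangle=\sum_iz_ie_i-\sum_i\Big(z_i\,(P_{\le\ell}f_E)(x_i)-\mathbb E_{x,z}[z\,(P_{\le\ell}f_E)(x)]\Big).$$
The first sum is at most $nd^{-c}$ in absolute value, by (13) and Cauchy–Schwarz.

For the second sum, expand $P_{\le\ell}f_E$ in an orthonormal basis $(Y_b)$ of polynomials of degree at most $\ell$. Its absolute value is at most $\|f_E\|\,W$, where
$$W^2=\sum_b\Big(\sum_i\big(z_iY_b(x_i)-\mathbb E[zY_b]\big)\Big)^2.$$
Since $\sum_bY_b^2$ is a constant of order $d^\ell$, we have $\mathbb EW^2\lesssim nd^\ell$. Choosing $\eta$ small gives $|\langle M,E\rangle|\le nd^{-c}$.

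Together with (14)–(16), this implies
$$\|\hat B\|_p\le(1+d^{-c})\|\bar B\|_p,\qquad\langle\bar M,\hat B\rangle\ge(1-d^{-c})\|\bar M\|_q\|\bar B\|_p.$$
By Hölder's inequality, $\|(\hat B+\bar B)/2\|_p\ge(1-d^{-c})\|\bar B\|_p$. Clarkson's inequalities for Schatten norms (see Ball et al., 1994) give, with $s=\max(p,q)$,
$$\Big\|\frac{\hat B+\bar B}2\Big\|_p^s+\Big\|\frac{\hat B-\bar B}2\Big\|_p^s\le\max\big(\|\hat B\|_p,\|\bar B\|_p\big)^s.$$
Hence $\|\hat B-\bar B\|_p\le d^{k/2-c}$, and by (16) also $\|E\|_p\le d^{k/2-c}$.

Apply Proposition 13 again, now with $R=d^{-c}$ and any fixed $\delta>0$. Then $\omega(\delta)\to0$. Since $\|f_E\|_n\to0$, part 1 of Lemma 9 gives $\|f_E\|\to0$ in probability. The theorem follows from (12) and $t\to t^*$. ∎

## E Proof of Theorem 7

Put $D=d^h$, $W_\varphi=\mathbb E[\varphi\varphi^\top]+I/D$ and $\tilde\varphi=W_\varphi^{-1/2}\varphi$. Then $|\tilde\varphi(x)|^2\le D$ and $\mathbb E[\tilde\varphi\tilde\varphi^\top]\preceq I$. Define $W_\psi$ and $\tilde\psi$ in the same way, and let
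$$\Omega_0(B)=\|W_\varphi^{1/2}BW_\psi^{1/2}\|_1.$$
The hypothesis on $n$ implies $D\log(2n)/n\to0$.

We use the following bound (Tropp, 2015, Theorem 4.1.1). For fixed $n\times n$ matrices $C_i$ and independent standard Gaussian or Rademacher variables $\varepsilon_i$,
$$\mathbb E\Big\|\sum_i\varepsilon_iC_i\Big\|_\infty\le\sqrt{2v\log(2n)},\qquad v=\max\Big\{\Big\|\sum_iC_iC_i^\top\Big\|_\infty,\ \Big\|\sum_iC_i^\top C_i\Big\|_\infty\Big\}. \tag{17}$$
Given the inputs, the sums below act between spaces of dimension at most $n$, so (17) applies.

### E.1 Empirical and population whitening

Let $\theta=\mathbb E\|\frac1n\sum_i\tilde\varphi(x_i)\tilde\varphi(x_i)^\top-\mathbb E[\tilde\varphi\tilde\varphi^\top]\|_\infty$. As in Rudelson (1999), symmetrization, (17) and Jensen's inequality give
$$\theta\le2\sqrt{2D(1+\theta)\log(2n)/n}.$$
Thus $\theta\to0$. With high probability, $\frac12W_\varphi\preceq\hat\Sigma_\varphi+I/D\preceq2W_\varphi$, and the same holds for $\psi$. On this event,
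$$\tfrac12\Omega_0(B)\le\Omega(B)\le2\Omega_0(B)\quad\text{for all }B. \tag{18}$$

### E.2 Representation of the target

By (7) and (9), $g_b=\langle v_b,\varphi\rangle$ with $|v_b|^2\lesssim D\|g_b\|^2$. Therefore
$$|W_\varphi^{1/2}v_b|^2=\|g_b\|^2+|v_b|^2/D\lesssim\|g_b\|^2.$$
Choose $\tilde v_b$ likewise for $\tilde g_b$ and $\psi$. Then $B^*=\sum_bv_b\tilde v_b^\top$ represents $f^*$ and has $\Omega_0(B^*)\lesssim1$. With (18), this proves the first claim.

### E.3 Estimation

On the event (18), $f_{\hat B}-f^*$ belongs to the deterministic class $\mathcal F=\{f_B:\Omega_0(B)\le4R\}$. Every such $B$ has $\|B\|_2\le4RD$. Apply (6) to the feature map $\varphi\psi^\top$ with $K=2h+2$. This gives $\|P_{>K}f_B\|\lesssim d^{-3/2}$, so Lemma 9 applies.

We have $f_B(x)=\langle\tilde\varphi(x),W_\varphi^{1/2}BW_\psi^{1/2}\tilde\psi(x)\rangle$. For $C_i=\tilde\varphi(x_i)\tilde\psi(x_i)^\top$, Section E.1 gives $\mathbb Ev\lesssim nD$. By duality and (17),
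$$\omega(\delta)\le\frac{4R}n\,\mathbb E\Big\|\sum_i\varepsilon_iC_i\Big\|_\infty\lesssim\sqrt{\frac{D\log(2n)}n}\to0.$$
Part 2 of Lemma 9, applied for each fixed $\delta>0$, completes the proof. ∎
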